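# Adaptive Minimax Uniform Rates for Greedy Boosting with Censored Survival Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Yi (2024) proved that greedy boosting with a censoring-adjusted loss is consistent, uniformly over the observed covariates. We strengthen consistency to the minimax rate $(\log n/n)^{\alpha/(2\alpha+1)}$, uniformly over the whole covariate space. The rate is attained by their iteration with multiscale base learners and a stopping threshold of order $\log n/n$, without knowledge of the smoothness $\alpha$. The result covers additive and unrestricted prediction functions, convex losses including the squared, Huber and absolute losses, and covariate-dependent censoring. It requires $\alpha>1/2$, or $\alpha>1$ for the absolute loss. We also bound the number of iterations, give a matching lower bound, and show that for smooth losses the order of the threshold cannot be reduced.

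**Key words and phrases:** Adaptation, boosting, double robustness, early stopping, minimax rate, right-censoring, supremum norm.

## 1. Introduction

Boosting builds a prediction function by adding simple learners one at a time (Friedman (2001)). For censored survival times, Hothorn et al. (2006) combine it with inverse weighting. Chen and Yi (2024) treat Buckley–James (BJ), inverse-censoring probability weighted (ICPW) and augmented (AICPW) losses in one framework. Their main theorem says that the largest error over the observed covariates tends to zero in probability. They also state a lower bound of order $n^{-\alpha/(2\alpha+1)}$ for some $\alpha>1/2$, but give no upper rate.

Optimal rates are available when the same linear smoother is applied at every step. Bühlmann and Yu (2003) obtain the minimax mean squared error for spline boosting. Bian, Yi and He (2026) extend this to interval-censored data, with one covariate, squared loss, and a stopping time that depends on the smoothness. Wei, Yang and Wainwright (2019) give $L_2$ rates for kernel boosting with general losses. For complete data and squared loss, supremum-norm rates are established by Cheng, Chen and Lin (2026) for kernel gradient flow and by Hou and Li (2026) for kernel ridge regression. Under censoring, Debbarh and Viallon (2008) prove uniform limit laws for weighted kernel estimators of additive means, and Sandqvist (2024) proves pointwise doubly robust rates for linear smoothers.

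Greedy boosting is harder to analyze, because the data determine which learner enters at each step. Its existing theory mainly controls integrated errors (Zhang and Yu (2005); Bühlmann (2006); Barron et al. (2008)). Such bounds do not exclude narrow spikes, which matter when predicting for an individual patient.

We make three contributions. First, we prove that the greedy iteration of Chen and Yi (2024), with its own stopping rule, attains the minimax uniform rate adaptively. To our knowledge, this is new for greedy boosting even with complete data and squared loss. Second, we show that it stops within $O\{(n/\log n)^{1/(2\alpha+1)}\}$ steps. Third, we show that a threshold of order at least $\log n/n$ is necessary for smooth losses. The thresholds $n^{-\varpi}$, $\varpi\ge1$, of Chen and Yi (2024) lose a power of $n$ with our learners. These results use smoothness and curvature conditions and a growing class of learners; we do not claim them under the hypotheses of the consistency theorem alone.

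Several ingredients are borrowed. The learners are multiwavelets of the type constructed by Alpert (1993), and the threshold has the order used in wavelet shrinkage (Donoho et al. (1995)). Confining a greedy algorithm to a subspace by comparing the gradients inside and outside it is the idea behind the recovery condition of Tropp (2004). Here the learners are not orthogonal for the risk, and the loss need not be quadratic. The new step is to make that comparison at every resolution while keeping the entire boosting path uniformly close to the target.

Sections 2 and 3 describe the framework and the adjusted losses. Section 4 defines the estimator, Section 5 states the theorems, and Section 6 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2. Notation and Framework

### 2.1. Data and target

Let $T>0$ be a survival time, restricted to a finite horizon by replacing it with $\min(T,\tau)$. Let $X\in[0,1]^p$ be the covariate vector, and let the censoring time $C$ be independent of $T$ given $X$. We observe $n$ independent copies $Z_i$ of $Z=(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=\mathbb I(T\le C)$.

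Divide the coordinates into disjoint blocks $x^{(1)},\dots,x^{(q)}$ of dimensions $d_1,\dots,d_q$. Let $\mathcal F$ consist of the bounded measurable functions $\sum_\ell f_\ell(x^{(\ell)})$. The choice $q=p$ gives additive functions, and $q=1$ imposes no structure.

Let the loss $L(t,v)$ be convex in $v$, with right derivative $\partial L(t,v)$. Terms of the loss that are free of $v$ are dropped. The target $f_0$ minimizes
$$R(f)=E[L\{T,f(X)\}]$$
over $\mathcal F$. No regression model is assumed, so $f_0$ may be only the best additive predictor. Write $\mu(x,v)=E\{\partial L(T,v)\mid X=x\}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure, and $\|\cdot\|_\infty$ is the supremum over $[0,1]^p$.

### 2.2. Conditions and loss functions

Fix $\Lambda\ge1$, an integer $M\ge1$, and a nondecreasing function $\omega$ with $\omega(0+)=0$.

**(C1)** $X$ has a density $\pi$ with $\Lambda^{-1}\le\pi\le\Lambda$, and $|\partial L(t,v)|\le\Lambda(1+|v|)$.

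**(C2)** $\|f_0\|_\infty\le\Lambda$. The $\ell$th component of $f_0$ is Hölder of order $\alpha d_\ell\le M$, with constant $H>0$ for its derivatives of order $\lceil\alpha d_\ell\rceil-1$.

**(C3)** There is a function $W$ with $\Lambda^{-1}\le W\le\Lambda$ and $|W(x)-W(x')|\le\omega(|x-x'|)$ such that, for all $x$ and $u$,
$$\big|\pi(x)[\mu\{x,f_0(x)+u\}-\mu\{x,f_0(x)\}]-W(x)u\big|\le\omega(|u|)|u|.$$

Condition (C3) holds for some $\Lambda$ and $\omega$ if $\pi$ is continuous and $\partial\mu/\partial v$ is continuous and positive near the graph of $f_0$. We have three losses in mind.

* **Squared loss:** $L(t,v)=\{\log\max(t,\tau_0)-v\}^2$, with $0<\tau_0<\tau$. Here $W=2\pi$.
* **Huber loss** of $\log t-v$, with a fixed threshold.
* **Absolute loss:** $L(t,v)=|\log t-v|$ for $t<\tau$, and $L(\tau,v)=\int_0^1|\log\tau+u-v|\,du$. This smooths the atom at the horizon without changing the score for $v<\log\tau$.

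The rate of interest is
$$r_n=H^{1/(2\alpha+1)}(\log n/n)^{\alpha/(2\alpha+1)}.$$
For additive functions, $\alpha$ is the smoothness of the components. For $q=1$ and smoothness $s=\alpha p$, the exponent is $s/(2s+p)$.

## 3. Loss Functions Adjusted for Censoring

### 3.1. A common form for the adjustments

Let $G_0(t|x)=P(C\ge t\mid X=x)$. Let $G$ be a nonincreasing, left-continuous working version with $G(0|x)=1$, and put $w(t)=1/G(t|X)$. For a working conditional law $F$ of $T$, put $\Psi(t,v)=E_F\{L(T,v)\mid T>t,X\}$ for $t<\tau$. The AICPW loss (Rubin and van der Laan (2007)) can be written as
$$L^*(Z,v)=w(Y)\{\Delta L(Y,v)+(1-\Delta)\Psi(Y,v)\}-\int_{[0,Y)}\Psi(t,v)\,dw(t).\tag{3.1}$$
Setting $w\equiv1$ gives the BJ loss, and setting $\Psi\equiv0$ gives the ICPW loss.

Let $\widehat S_i(v)$ be the right derivative of $L^*(Z_i,v)$, with the fitted working models inserted. Define
$$\widehat R(f)=\frac1n\sum_{i=1}^nL^*\{Z_i,f(X_i)\},\qquad \widehat D_f(h)=\frac1n\sum_{i=1}^n\widehat S_i\{f(X_i)\}h(X_i).$$
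Since (3.1) is a difference of convex functions, $\widehat R(f+ah)-\widehat R(f)=\int_0^a\widehat D_{f+sh}(h)\,ds$.

### 3.2. Properties of the adjusted scores

We use the adjustment only through the next condition. If a working model is fitted on an independent sample, we condition on that sample.

**(C4)** There are a nonrandom function $S(z,v)$, an event $\mathcal E$, and $\kappa\in\{0,1\}$ with $\alpha>(1+\kappa)/2$, such that:

(a) on $\mathcal E$, $|\widehat S_i(v)-S(Z_i,v)|\le\Lambda(\log n/n)^{1/2}(1+|v|)$ for all $i$ and $v$;

(b) $|E\{S(Z,v)\mid X=x\}-\mu(x,v)|\le\Lambda r_n(1+|v|)$ for all $x$ and $v$;

(c) $|S(Z,v)|\le\Lambda(1+|v|)$, and the oscillation $O(I)$ of $S(Z,\cdot)$ on any bounded interval $I$ satisfies $O(I)\le\Lambda(\kappa+|I|)$ and $E\{O(I)\mid X\}\le\Lambda|I|$.

Thus $\kappa=0$ describes Lipschitz scores, and $\kappa=1$ allows jumps. To measure the errors of the working models, let
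$$\beta(t,x,v)=E[\{\partial L(T,v)-\partial\Psi(t,v)\}\mathbb I(T>t)\mid X=x],$$
$$a_n=\sup_{t,x,v}\frac{|\beta(t,x,v)|}{1+|v|},\qquad b_n=\sup_x\operatorname{TV}_{[0,\tau]}\frac{G_0(\cdot|x)}{G(\cdot|x)},$$
where TV denotes total variation. Then $a_n=0$ if $F$ is correct, and $b_n=0$ if $G$ is correct.

**Proposition 1.** *Assume (C1), that $G_0(\tau|x)\ge\Lambda^{-1}$, and that $\partial L(t,v)$ is monotone in $t$. Let $F$, if used, be fixed or fitted on an independent sample. Suppose that one of the following holds:*

* *$\partial L(t,\cdot)$ is $\Lambda$-Lipschitz, and $\alpha>1/2$.*
* *$L$ is the absolute loss and $\alpha>1$. The true and working conditional laws of $\log T$ have densities at most $\Lambda$ below $\log\tau$, and $F$ has mass at least $\Lambda^{-1}$ at $\tau$.*

*Then, for large $n$, (C4) holds with an enlarged constant in each of these cases.*

*(a) The loss is ICPW or AICPW, and $\mathcal E=\{\sup_{t\le\tau,x}|G-G_0|\le\Lambda(\log n/n)^{1/2}\}$. Here $G$ may be fitted on the same sample, and $F$ need not be consistent.*

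*(b) The loss is any of the three adjustments, $G\ge\Lambda^{-1}$ is fixed or fitted on an independent sample, $\mathcal E$ is the whole sample space, and*
$$\min\Big(\sup_{t\le\tau,x}|G-G_0|,\ a_nb_n\Big)\le\Lambda r_n.$$

The proof is in Section S1. Suppose, as do Chen and Yi (2024), that $C$ is independent of $(T,X)$. If $P(Y=\tau)>0$ and the distributions are continuous below $\tau$, the Kaplan–Meier estimator has uniform error $O_P(n^{-1/2})$ (Breslow and Crowley (1974)). Case (a) then applies with $P(\mathcal E)\to1$.

## 4. Multiscale Boosting Estimation with Censored Data

### 4.1. Base learners

Unless stated otherwise, $K$ and $c$ denote positive constants that depend only on $(\Lambda,p,M)$ and may change between occurrences.

Partition $[0,1]^{d_\ell}$ into $2^j$ congruent cells of level $j$ by halving the coordinates in cyclic order. Let $V_{j\ell}$ contain the functions of $x^{(\ell)}$ that are polynomials of degree less than $M$ on each cell. Put $V_j=\sum_\ell V_{j\ell}$.

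For each cell of level $k\ge0$, choose an orthonormal basis of the functions in $V_{k+1,\ell}$ that vanish outside the cell and are orthogonal to $V_{k\ell}$. These are the *atoms of level $k$*. The atoms of level $-1$ are the constant $1$ and orthonormal bases of the mean-zero parts of the $V_{0\ell}$. The atoms of level less than $j$ form an orthonormal basis of $V_j$. Let $\mathcal C_j$ consist of these atoms and their negatives.

Scaling and the equivalence of norms on polynomials give, for $h\in V_j$ and an atom $\psi$ of level $k$,
$$\dim V_j\le K2^j,\quad \|h\|_\infty\le K2^{j/2}\|h\|_2,\quad\|\psi\|_\infty\le K2^{k/2},\quad\|\psi\|_1\le2^{-k/2}.\tag{4.1}$$
The reproducing kernel of $V_{j\ell}$ at $y$ is $\Pi_y=\sum\psi(y)\psi$, summed over the atoms in $V_{j\ell}$. It does not depend on the orthonormal basis, so it is supported on the level-$j$ cell containing $y$. At most $K$ atoms of each level are nonzero at $y$. Hence
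$$\|\Pi_y\|_1\le K,\qquad\sum|\psi(y)|\le K2^{j/2}.\tag{4.2}$$

### 4.2. Boosting procedure

**Algorithm 1.** Given an initial function $f$, a class $\mathcal C$ and a threshold $\zeta>0$, repeat these steps.

1. Choose $\psi\in\mathcal C$ to minimize $\widehat D_f(\psi)$.
2. Set $\widehat a=\inf\{a>0:\widehat D_{f+a\psi}(\psi)\ge0\}$.
3. If $\widehat R(f)-\widehat R(f+\widehat a\psi)\le\zeta$, stop and return $f$. Otherwise replace $f$ with $f+\widehat a\psi$.

When the adjusted loss is convex, Step 2 is an exact line search and this is the iteration of Chen and Yi (2024). That covers BJ, ICPW, and AICPW with squared loss. Other AICPW losses can be nonconvex, and Step 2 then stops where descent first ends.

Let $J_0=\lceil\log_2\log n\rceil$ and $J^*=\lceil\log_2 n^{1/2}\rceil$. We run Algorithm 1 twice.

* The *first run* starts at zero, with class $\mathcal C_{J_0}$ and threshold $\zeta_0=(\log n)^{-2M-2}$.
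* The *second run* starts at the output of the first, with class $\mathcal C_{J^*}$ and threshold $\zeta$. Its output is $\widehat f_n$.

Neither run uses $\alpha$ or $H$.

## 5. Theoretical Results

### 5.1. Termination of the algorithm

**Theorem 1.** *Assume (C1)–(C4). There are constants $A_0\ge1$ and $K$, depending only on $(\Lambda,p,M)$, and $n_0$, depending also on $(\alpha,H,\omega)$, with the following property. Let $n\ge n_0$ and*
$$A_0\log n/n\le\zeta\le(\log n)^2/n.$$
*With probability at least $P(\mathcal E)-1/n$, every line search is finite, and the two runs take at most $K(H^2/\zeta)^{1/(2\alpha+1)}$ steps in total. Moreover, all iterates lie in a space $V_J$ whose dimension obeys the same bound.*

Although about $n^{1/2}$ learners compete at every step of the second run, none finer than the bias–variance optimal resolution is ever accepted.

### 5.2. Uniform rate and lower bounds

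Our main result is the following.

**Theorem 2.** *Under the conditions of Theorem 1, and on the same event,*
$$\|\widehat f_n-f_0\|_\infty\le KH^{1/(2\alpha+1)}\zeta^{\alpha/(2\alpha+1)}.$$
*In particular, the single choice $\zeta=A_0\log n/n$ gives $\|\widehat f_n-f_0\|_\infty\le Kr_n$ for every admissible $(\alpha,H)$. For squared loss, the bound also holds if the first run is omitted and the second starts at zero.*

Any larger constant than $A_0$ gives the same order. If no bound on $\Lambda$ is known, the choice $\zeta=(\log n)(\log\log n)/n$ costs only a factor $(\log\log n)^{\alpha/(2\alpha+1)}$.

The rate cannot be improved. The next result adapts the classical argument (Stone (1982); Tsybakov (2009)) to our setting.

**Theorem 3.** *Let $L$ be one of the three losses in Section 2.2, and fix $\alpha>1/2$ and $H$ as in (C2). There exist $\Lambda$, $\omega$ and $c>0$ such that, for all large $n$,*
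$$\inf_{\widetilde f}\sup_PP\big(\|\widetilde f-f_0\|_\infty\ge cr_n\big)\ge1/2.$$
*The supremum is over laws satisfying (C1)–(C3), with $C$ independent of $(T,X)$ and of any given law. The infimum is over all estimators, including those that observe every $T_i$.*

The laws used in the proof have mass at $\tau$ and a bounded density below it. They are therefore also covered by Proposition 1 under its conditions on $\alpha$ and the censoring.

Finally, the logarithm in the threshold is needed.

**Theorem 4.** *Assume (C1)–(C4), that $\operatorname{var}[S\{Z,f_0(X)\}\mid X]\ge\Lambda^{-1}$, and that every $\widehat S_i$ is $\Lambda$-Lipschitz on $\mathcal E$. There is $c>0$ such that, if $0<\zeta\le c\log n/n$, then with probability at least $P(\mathcal E)-o(1)$, any output of the second run satisfies*
$$\|\widehat f_n-f_0\|_\infty\ge cn^{-1/4}(\log n)^{1/2}.$$

Because $\alpha>1/2$, this exceeds $r_n$ by a power of $n$.

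## 6. Discussion

With multiscale learners, stopping when the decrease in loss is small already selects the optimal resolution for the supremum norm. No refitting, penalty or validation sample is required. For ICPW with Kaplan–Meier weights, no sample splitting is required either.

The analysis has limits. The dimension $p$ is fixed, and the constants $A_0$ and $n_0$ have not been optimized. The lower bounds on $\alpha$ are used to control the empirical gradients and the path. Continuity of $W$ makes different resolutions nearly orthogonal. We do not know whether these two requirements, or the first run for nonquadratic losses, can be removed.

## Supplementary Material

### S1. Proof of Proposition 1

Let $S$ be the score of (3.1), computed with $G_0$ in case (a) and with $G$ in case (b). The weights in (3.1) have total absolute mass at most $K$. This gives the growth bound in (C4c), and all of (C4c) with $\kappa=0$ when $\partial L$ is Lipschitz.

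For the absolute loss, the assumptions on $F$ make $\partial\Psi(t,\cdot)$ Lipschitz with constant $K$. Thus $O(I)\le K|I|+K\,\mathbb I(\log T\in I,\,T<\tau)$, which gives (C4c) with $\kappa=1$.

Since $\partial L(t,v)$ is monotone in $t$, so is $\partial\Psi(t,v)$. Hence $\partial\Psi$ and $\beta$ have supremum and total variation in $t$ at most $K(1+|v|)$. In case (a), integration by parts gives, on $\mathcal E$,
$$|\widehat S_i(v)-S(Z_i,v)|\le K(1+|v|)\sup|G-G_0|.$$
This is (C4a). In case (b), (C4a) is trivial.

For (C4b), we verify the known bias identity for this transformation (see Sandqvist (2024)). Fix $x$, let $w$ be the weight used in $S$, and put $B=G_0w$. Then $B(0)=1$ and $dB(t)=w(t)\,dG_0(t)+G_0(t+)\,dw(t)$. Given $X=x$, the uncensored term of $S$ has mean
$$E\{B(T)\partial L(T,v)\mid x\}=\mu(x,v)+\int_{[0,\tau)}E\{\partial L(T,v)\mathbb I(T>t)\mid x\}\,dB(t).$$
The other two terms together have mean $-\int_{[0,\tau)}P(T>t\mid x)\,\partial\Psi(t,v)\,dB(t)$. The bias is therefore $\int_{[0,\tau)}\beta\,dB$.

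In case (a), $B\equiv1$ and the bias vanishes. In case (b), it is at most $a_nb_n(1+|v|)$ in absolute value. By integration by parts, it is also at most $K(1+|v|)\sup|G-G_0|$. ∎

### S2. Preliminary lemmas

Fix any $\delta$ with $(\log n/n)^{1/2}\le\delta\le n^{-1/2}\log n$. All bounds in this section are uniform in $\delta$ and do not involve $\zeta$. We take $n$ large, and $o(1)$ denotes a deterministic null sequence that may depend also on $(\alpha,H,\omega)$.

Put
$$e_j=H2^{-j\alpha},\qquad\lambda_j=2^{-j/2}e_j,\qquad\rho(f)=\|f-f_0\|_\infty.$$
Level-$j$ cells in block $\ell$ have diameter at most $K2^{-j/d_\ell}$. By Taylor's theorem, there is $g_j\in V_j$ with $\rho(g_j)\le Ke_j$.

Let $J$ be the smallest integer with $\lambda_J\le\delta$, and set $N=2^J$ and $r=N^{1/2}\delta$. Then
$$N\asymp(H/\delta)^{2/(2\alpha+1)},\quad\max(r_n,e_J)\le r,\quad r\le Ke_j\ \text{ and }\ \delta\le K\lambda_j\ \text{ for }j\le J.\tag{S.1}$$
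Since $\alpha>(1+\kappa)/2$, we have $n^\sigma\le N\le n^{1/(2+\kappa)-\sigma}$ for some $\sigma=\sigma(\alpha)>0$. In particular, $J_0<J<J^*$, $N\delta\to0$ and $r\le n^{-1/4}$.

Write $S_f=S\{Z,f(X)\}$, and define
$$D_f(h)=E[\mu\{X,f(X)\}h(X)],\qquad\overline D_f(h)=E\{S_fh(X)\}.$$
Optimality of $f_0$ and (C3) give $D_{f_0}(h)=0$ for $h\in\mathcal F$. Therefore
$$\Big|D_f(h)-\int W(f-f_0)h\Big|\le\omega\{\rho(f)\}\int|f-f_0||h|.\tag{S.2}$$
Conditions (C4b) and (C4c) give, for every atom $\psi$,
$$|\overline D_f(h)-D_f(h)|\le Kr\{1+\rho(f)\}\|h\|_1,\qquad|\overline D_{f+a\psi}(\psi)-\overline D_f(\psi)|\le K|a|.\tag{S.3}$$
Let $P_n$ denote the empirical measure.

**Lemma 1.** *There are $\eta_n=o(1)$ and an event contained in $\mathcal E$, of probability at least $P(\mathcal E)-1/n$, on which $P_n|\psi|\le K$ for all $\psi\in\mathcal C_{J^*}$, and the following hold for all $f\in V_J$ with $\rho(f)\le n$.*

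*(a) For $\psi\in\mathcal C_{J^*}$ and $|a|\,\|\psi\|_\infty\le1$,*
$$|\widehat D_{f+a\psi}(\psi)-\overline D_{f+a\psi}(\psi)|\le\xi(f):=K\delta+\eta_nN^{-1/2}\rho(f).$$

*(b) For $h\in V_J$, $\ |\widehat D_f(h)-D_f(h)|\le Kr\{1+\rho(f)\}\|h\|_2$.*

*Proof.* By Bernstein's inequality, if $|U|\le B$, then with probability at least $1-2e^{-z}$,
$$|(P_n-P)U|\le K\{(zPU^2/n)^{1/2}+Bz/n\}.\tag{S.4}$$
If also $U\ge0$, this implies
$$(P_n+P)U\le K(PU+Bz/n).\tag{S.5}$$
We use $z=K\log n$ for families of polynomial size, and $z=KN\log n$ for families indexed by nets in $V_J$. A union bound makes the total failure probability at most $1/n$. The bound on $P_n|\psi|$ follows from (S.5).

Let $O_t(f)$ be the oscillation of $S(Z,\cdot)$ on $[f(X)-t,f(X)+t]$. By (C4c),
$$O_t(f)\le K(\kappa+t),\quad E\{O_t(f)\mid X\}\le Kt,\quad E\{O_t(f)^2\mid X\}\le Kt(\kappa+t).$$

Fix one of the $O(\log n)$ radii $\varrho\in\{r,2r,4r,\dots\}$ not exceeding $2n$. The set $\{f\in V_J:\rho(f)\le\varrho\}$ contains a supremum-norm $1/n$-net of cardinality at most $\exp(KN\log n)$. Let $f'$ be a net point nearest to $f$. For an atom $\psi$ of level $k$, take a grid of at most $2n+1$ admissible values $a'$, so that each admissible $a$ has $|a-a'|\,\|\psi\|_\infty\le1/n$ for some $a'$. Since $2^k\le Kn^{1/2}$, (S.4) with $z=K\log n$ gives
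$$|(P_n-P)S_{f_0+a'\psi}\psi|\le K\delta.$$
It remains to bound $Q=|(P_n-P)(S_{f+a\psi}-S_{f_0+a'\psi})\psi|$.

If $2^k>N\log n$, then (S.5) with $z=K\log n$ gives
$$Q\le(P_n+P)\{O_{2\varrho}(f_0+a'\psi)|\psi|\}\le K\varrho(N\log n)^{-1/2}+K\delta(1+\varrho).$$

If $2^k\le N\log n$, use $z=KN\log n$. Apply (S.4) to $(S_{f'+a'\psi}-S_{f_0+a'\psi})\psi$, which is dominated by $O_\varrho(f_0+a'\psi)|\psi|$. Apply (S.5) to $O_{2/n}(f'+a'\psi)|\psi|$, which dominates the discretization error. Together,
$$Q\le K\Big[\Big\{\frac{\varrho(\kappa+\varrho)N\log n}{n}\Big\}^{1/2}+\frac{(\kappa+\varrho)(N\log n)^{3/2}}n+\frac1n\Big]\le K\varrho N^{-1/2}(\gamma_n^{1/2}+\gamma_n)+\frac Kn,$$
where $\gamma_n=(1+\kappa/r)N^2(\log n)^{3/2}/n$. Since $1/r\le(n/N)^{1/2}$ and $N\le n^{1/(2+\kappa)-\sigma}$, we have $\gamma_n\to0$ for both values of $\kappa$.

By (C4a), replacing $S$ with $\widehat S_i$ adds at most $K\delta(1+\varrho)$, and $\delta\varrho=rN^{-1/2}\varrho$. Choosing $\varrho$ with $\rho(f)\le\varrho\le\max\{r,2\rho(f)\}$ proves (a).

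For (b), let $h'$ range over a $1/2$-net of the $L_2$ unit sphere of $V_J$, of cardinality at most $5^{KN}$. Apply (S.4) to $S_{f'}h'$ and (S.5) to $O_{1/n}(f')|h'|$. This gives
$$|(P_n-P)S_fh'|\le K(1+\varrho)(r+N^{3/2}\log n/n)\le K(1+\varrho)r.$$
By linearity in $h$, twice this bound holds on the whole sphere. Replacing $S$ with $\widehat S_i$ costs at most $K\delta(1+\varrho)\|h\|_\infty\le Kr(1+\varrho)$. Now apply (S.3). ∎

Through Section S3, we work on the event of Lemma 1.

**Lemma 2.** *Let $f\in V_J$, $\rho(f)\le n^{1/2}$ and $\psi\in\mathcal C_J$. If $\widehat D_f(\psi)=-\varepsilon$ with $\varepsilon\ge8\xi(f)$, then the line search along $\psi$ lowers $\widehat R$ by at least $c\varepsilon^2$.*

*Proof.* We have $\varepsilon\le K\{1+\rho(f)\}$. For $0\le a\le\varepsilon$, the function $f+a\psi$ lies in $V_J$, and $\rho(f+a\psi)\le\rho(f)+KaN^{1/2}\le n$. Hence $\xi(f+a\psi)\le\xi(f)+Ka$. Apply Lemma 1(a) with zero increment at $f$ and at $f+a\psi$, and use (S.3):
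$$\widehat D_{f+a\psi}(\psi)\le-\varepsilon+2\xi(f)+Ka.$$
This is at most $-\varepsilon/2$ for $a\le c\varepsilon$. Integrate over $a$. ∎

Put $u_n=1/\log\log n$ and $\varepsilon_j(f)=\max_{\psi\in\mathcal C_j}|\widehat D_f(\psi)|$.

**Lemma 3.** *Let $J_0\le j\le J$, $f\in V_j$ and $\rho(f)\le u_n$. Write $f=g_j+th$, with $t\ge0$, $h\in V_j$ and $\|h\|_2=1$.*

*(a) Both $D_f(h)$ and $\widehat D_f(h)$ lie between $ct-Ke_j$ and $K(t+e_j)$. Moreover,*
$$ct^2-Ke_j^2\le\widehat R(f)-\widehat R(g_j)\le K(t^2+e_j^2).$$

*(b) $\rho(f)\le K2^{j/2}\{\varepsilon_j(f)+\lambda_j\}$.*

*(c) $|\widehat D_f(\psi)|\le\varepsilon_j(f)/2+K\lambda_j$ for every $\psi\in\mathcal C_{J^*}\setminus\mathcal C_j$.*

*(d) There is $A_1=A_1(\Lambda,p,M)$ such that, if $\varepsilon_j(f)>A_1\lambda_j$, a step from $f$ with class $\mathcal C_{J^*}$ selects a member of $\mathcal C_j$ and lowers $\widehat R$ by at least $c\,\varepsilon_j(f)^2$.*

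*Proof.* (a) By (S.2), $D_f(h)$ differs from $t\int Wh^2$ by at most $Ke_j+o(1)t$. Lemma 1(b) and (S.1) transfer the resulting bounds to $\widehat D_f(h)$. These bounds hold along the segment from $g_j$ to $f$, because $\rho(g_j)\le u_n$. Integrating them gives the second assertion.

(b) Write $\rho=\rho(f)$, $\varepsilon=\varepsilon_j(f)$ and $g=f-g_j$. Expanding $h$ in atoms gives $\widehat D_f(h)\le K2^{j/2}\varepsilon$. By (a),
$$t\le K(2^{j/2}\varepsilon+e_j).\tag{S.6}$$

Fix a block $\ell$ and a point $y\in[0,1]^{d_\ell}$. Let $W^y$ be $W$ with its $\ell$th block frozen at $y$. On the level-$j$ cell containing $y$, we have $|W-W^y|\le\omega(K2^{-J_0/p})=o(1)$. For every bounded function $\varphi$ of $x^{(\ell)}$ supported in that cell, (S.2) therefore gives
$$\Big|D_f(\varphi)-\int W^yg\varphi\Big|\le\{Ke_j+o(1)\rho\}\|\varphi\|_1.\tag{S.7}$$

Write $g=\phi_0+\sum_\ell\phi_\ell$, where $\phi_0$ is constant and $\phi_\ell\in V_{j\ell}$ has mean zero. The terms are orthogonal, so each has $L_2$ norm at most $t$. Take $\varphi=\Pi_y$ and integrate over block $\ell$ first. The reproducing property gives
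$$\Big|\int W^yg\,\Pi_y\Big|=\Big|\int W^y\Big\{\phi_0+\phi_\ell(y)+\sum_{\ell'\ne\ell}\phi_{\ell'}\Big\}\Big|\ge\Lambda^{-1}|\phi_\ell(y)|-Kt.$$
On the other hand, (4.2), Lemma 1(a) and (S.3) give
$$|D_f(\Pi_y)|\le K2^{j/2}\{\varepsilon+\xi(f)\}+Kr\le K2^{j/2}\varepsilon+Ke_j+o(1)\rho.$$
Combine these bounds with (S.6) and (S.7), take the supremum over $y$, and sum over $\ell$. The result is $\rho\le K(2^{j/2}\varepsilon+e_j)+o(1)\rho$, which proves (b).

(c) Let $\psi$ belong to block $\ell$, and choose $y$ in its cell. With the other blocks fixed, $W^yg$ belongs to $V_{j\ell}$. Hence $\int W^yg\psi=0$. Since $\|\psi\|_1\le2^{-j/2}$, (S.7), (S.3) and Lemma 1(a) give
$$|\widehat D_f(\psi)|\le K\lambda_j+o(1)2^{-j/2}\rho.$$
Now use (b).

(d) For large $A_1$, part (c) makes every gradient outside $\mathcal C_j$ strictly smaller than $\varepsilon$ in absolute value. Part (b) gives $\xi(f)\le K\lambda_j+o(1)\varepsilon\le\varepsilon/8$, so Lemma 2 applies. ∎

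### S3. Proofs of Theorems 1 and 2

Join successive iterates by their line-search segments. By Step 2 of Algorithm 1, $\widehat R$ is nonincreasing along this continuous path. A line search confined to a bounded set is necessarily finite.

**Step 1: choice of $A_0$.** Let $f\in V_J$ with $\rho(f)\le u_n$, and suppose that the atom $\psi$ selected from $\mathcal C_{J^*}$ is not in $\mathcal C_J$. Lemma 3(d) gives $\varepsilon_J(f)\le A_1\lambda_J$, and Lemma 3(b) then gives $\rho(f)\le Kr$.

We have $\|\psi\|_1\le N^{-1/2}$. For $a\ge0$ with $a\|\psi\|_\infty\le u_n$, Lemma 1(a), (S.2) and (S.3) thus yield
$$\widehat D_{f+a\psi}(\psi)\ge\frac a{2\Lambda}-K_1\delta,\qquad K_1=K_1(\Lambda,p,M).$$
The value $a=2\Lambda K_1\delta$ is in this range, because $\delta\|\psi\|_\infty\le Kn^{-1/4}\log n$. Hence $\widehat a\le2\Lambda K_1\delta$, and the decrease in $\widehat R$ is at most $2\Lambda K_1^2\delta^2$.

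The constant $K_1$ does not depend on $\delta$. We may therefore set
$$A_0=\max(1,2\Lambda K_1^2),\qquad\delta=(\zeta/A_0)^{1/2}.$$
This $\delta$ is in the range of Section S2. We have shown that *at any such $f$, selecting an atom outside $\mathcal C_J$ stops the second run without an update*.

**Step 2: the first run.** Put $e=e_{J_0}$, and write $f=g_{J_0}+th\in V_{J_0}$ with $\|h\|_2=1$. Since $\alpha>1/2$, we have $2^{J_0/2}e=o(u_n)$. So Lemma 3(a) applies for $t\le A_2e$, for any fixed $A_2$. Choose $A_2$ so large that $D_f(h)\ge2e$ at $t=A_2e$.

By convexity of $L$, this inequality persists for all larger $t$. For $t\le e^{-2}$, the quantity $\rho(f)$ is at most a power of $\log n$. Lemma 1(b) therefore gives
$$\widehat D_f(h)\ge e\qquad\text{for }A_2e\le t\le e^{-2}.\tag{S.8}$$
Thus $\widehat R(f)-\widehat R(g_{J_0})$ is at least $-Ke^2$ on the ball $t\le e^{-2}$, and at least $e^{-1}-Ke^2$ on its boundary. At $f=0$, both this difference and $t$ are at most $K$. Since $e\to0$, the path stays inside the ball, and the run stops within $K/\zeta_0$ steps.

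At an iterate with $t>A_2e$, (S.8) gives $\varepsilon_{J_0}(f)\ge c\lambda_{J_0}$. This exceeds $8\xi(f)$, which is polynomially small in $n$. By Lemma 2, the decrease is at least $c\lambda_{J_0}^2$, which exceeds $\zeta_0$ because $\alpha\le M$. The output of the first run therefore satisfies $\|f-g_{J_0}\|_2\le A_2e_{J_0}$.

**Step 3: a barrier at each resolution.** By Lemma 3(b), we may enlarge $A_2$ so that, for $J_0\le j<J$,
$$f\in V_j,\quad\rho(f)\le u_n,\quad\varepsilon_j(f)\le A_1\lambda_j\quad\Longrightarrow\quad\|f-g_{j+1}\|_2\le A_2e_{j+1}.\tag{S.9}$$
For a constant $A_3>A_2$ and $J_0\le j\le J$, let $\mathcal B_j=\{f\in V_j:\|f-g_j\|_2\le A_3e_j\}$. On this ball, (4.1) gives
$$\rho(f)\le KA_32^{j/2}e_j\le KA_3H2^{-J_0(\alpha-1/2)}\le u_n.$$
By Lemma 3(a), we can fix $A_3$, independently of $j$, so that $\widehat R$ is larger on the boundary of $\mathcal B_j$ than anywhere within $L_2$ distance $A_2e_j$ of $g_j$.

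Consequently, a descending path in $V_j$ that starts within $A_2e_j$ of $g_j$ stays in $\mathcal B_j$. Its total decrease is at most $Ke_j^2$.

**Step 4: the second run.** Divide the run into phases $j=J_0,\dots,J$, some of which may be empty. Phase $j<J$ lasts while $\varepsilon_j(f)>A_1\lambda_j$, and phase $J$ lasts until the run stops. We show by induction that each phase $j$ that is reached starts in $V_j$, within $A_2e_j$ of $g_j$. Step 2 gives this for $j=J_0$.

During phase $j<J$, Lemma 3(d) keeps each step in $V_j$, and Step 3 then keeps it in $\mathcal B_j$. Each step lowers $\widehat R$ by at least $c\lambda_j^2$. The phase thus has at most $Ke_j^2/\lambda_j^2=K2^j$ steps. Unless the run has stopped, (S.9) supplies the starting condition for phase $j+1$, with the same constant $A_2$.

During phase $J$, Step 1 shows that only members of $\mathcal C_J$ are accepted. The path therefore stays in $\mathcal B_J$. Every accepted step lowers $\widehat R$ by more than $\zeta$, so the phase has at most $1+Ke_J^2/\zeta\le KN$ steps.

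The two runs take at most $K/\zeta_0+K\sum_{j\le J}2^j\le KN$ steps, and all iterates lie in $V_J$. With (S.1), this proves Theorem 1.

**Step 5: the error at stopping.** In whichever phase the run stops, $\widehat f_n\in V_J$ and $\rho(\widehat f_n)\le u_n$. Apply Lemma 3(d) with $j=J$. By the stopping rule, either $\varepsilon_J(\widehat f_n)\le A_1\lambda_J$ or $c\,\varepsilon_J(\widehat f_n)^2\le\zeta$. In both cases $\varepsilon_J(\widehat f_n)\le K\delta$. Lemma 3(b) now gives
$$\rho(\widehat f_n)\le KN^{1/2}\delta\le KH^{1/(2\alpha+1)}\zeta^{\alpha/(2\alpha+1)}.$$

**Step 6: squared loss without the first run.** Here the left side of (S.2) is zero, and Lemma 3 with $j=J$ extends to $\rho(f)\le n^{1/2}$. Indeed, the only additional terms in its proof come from $r\rho(f)$ in Lemma 1(b) and (S.3). In part (a), $r\rho(f)\le Kr(e_J+N^{1/2}t)=o(1)(e_J+t)$. In parts (b) and (c), this term is absorbed in $o(1)\rho(f)$.

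By part (a), a descending path in $V_J$ from zero stays in $\{\|f-g_J\|_2\le K\}$. On this set, $\rho(f)\le KN^{1/2}\le n^{1/2}$ and $\widehat R$ is bounded below. Step 1 again excludes updates outside $V_J$. The run therefore stops, and Step 5 applies. This completes the proof of Theorem 2. ∎

### S4. Proof of Theorem 3

Constants in this proof may also depend on the loss and on $\alpha$. Let $P_0$ be the law under which $\log T=\min(U,\log\tau)$, with $U$ uniform on $[\log\tau-3b,\log\tau+b]$. Choose $b>0$ so that $3b$ is below the Huber threshold or below $\log(\tau/\tau_0)$, as appropriate.

Put $s(T)=E_0\log T-\log T$. For small $|\theta|$, define $dP_\theta=(1+\theta s)\,dP_0$. The mean score under $P_\theta$ is $\mu_0(v)+\theta\mu_1(v)$, where
$$\mu_0(v)=E_0\,\partial L(T,v),\qquad\mu_1(v)=E_0\{s(T)\partial L(T,v)\}.$$
Let $v_0$ be the zero of $\mu_0$. For all three losses, $\mu_0$ and $\mu_1$ are polynomials near $v_0$, and $\mu_0'(v_0)>0$. Also $\mu_1(v_0)>0$, being the covariance of two nonconstant nonincreasing functions of $T$. Hence $\theta(v)=-\mu_0(v)/\mu_1(v)$ is smooth near $v_0$ and vanishes at $v_0$.

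Let $X$ be uniform. Given $f\in\mathcal F$ uniformly close to $v_0$, let $T$ have conditional law $P_{\theta\{f(x)\}}$. Then $\mu\{x,f(x)\}=0$, so the target is $f$. The curvature is $W=\mu_0'(f)+\theta(f)\mu_1'(f)$.

Write $d=d_1$, and divide $[0,1]^d$ into $m=B^d$ equal cubes with lower corners $z_k$. Fix a smooth nonzero $\varphi$ with compact support in $(0,1)^d$. Consider the constant target $v_0$ and the targets
$$f_k(x)=v_0+c_0Hm^{-\alpha}\varphi\{B(x^{(1)}-z_k)\},\qquad k=1,\dots,m.$$
For small $c_0$, these have Hölder constant at most $H$ and a modulus of continuity independent of $m$. For large $m$, (C1)–(C3) therefore hold with fixed $\Lambda$ and $\omega$.

The targets are separated by $cHm^{-\alpha}$ in supremum norm. The Kullback–Leibler divergence of $P_\theta$ from $P_0$ is at most $\theta^2E_0s^2$. So the divergence of each complete-data sample law from the baseline is at most $KnH^2m^{-2\alpha-1}$. Take $m\sim A(nH^2/\log n)^{1/(2\alpha+1)}$, with $A$ so large that this is at most $(\log m)/10$. The separation is then of order $r_n$.

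Under this divergence bound, Theorem 2.5 of Tsybakov (2009) states that, for every estimator, one of the $m+1$ laws gives an error of at least half the separation with probability at least
$$\frac{\sqrt m}{1+\sqrt m}\Big\{\frac45-(5\log m)^{-1/2}\Big\}.$$
This exceeds $1/2$ for large $n$. ∎

### S5. Proof of Theorem 4

We use Kolmogorov's converse exponential inequality (Ledoux and Talagrand (1991, Lemma 8.1)). It provides an absolute constant $K_*$ with the following property. If $U$ is a sum of independent centered variables bounded by $B$, with $\operatorname{var}U=s^2$, then $P(U>zs)\ge e^{-z^2}$ whenever $K_*\le z\le s/(K_*B)$.

Put $\delta_0=(\log n/n)^{1/2}$. Choose one atom in each cell of level $J^*-1$ in the first block. The resulting set $\mathcal A$ has at least $cn^{1/2}$ members. By (S.4) and (S.5), with probability tending to one,
$$c\le P_n\psi^2\le K\quad(\psi\in\mathcal C_{J^*}),\qquad P_n|\psi|\le Kn^{-1/4}\quad(\psi\in\mathcal A).$$
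Condition on covariates satisfying these bounds. The variables $U_\psi=P_n(S_{f_0}\psi)$, $\psi\in\mathcal A$, are independent because the cells are disjoint. Each has variance at least $c/n$ and summands bounded by $Kn^{-3/4}$.

Apply the inequality to each centered $U_\psi$, in the direction of its conditional mean, with $z=(\log n)^{1/2}/2$. It gives $|U_\psi|\ge c_1\delta_0$ with probability at least $n^{-1/4}$. Thus $\max_{\mathcal A}|U_\psi|\ge c_1\delta_0$ with probability tending to one.

On $\mathcal E$, for every $f$ and every $\psi\in\mathcal A$,
$$|\widehat D_f(\psi)-U_\psi|\le K\{\rho(f)+\delta_0\}n^{-1/4}.$$
If $\rho(f)\le c_2n^{1/4}\delta_0$ with $c_2$ small, the selected atom $\psi$ therefore has $\widehat D_f(\psi)\le-c_1\delta_0/2$. The Lipschitz assumption gives
$$\widehat D_{f+a\psi}(\psi)\le-c_1\delta_0/2+Ka\qquad(a\ge0).$$
The line search then lowers $\widehat R$ by at least $c_3\delta_0^2$. If $\zeta<c_3\delta_0^2$, the run cannot stop at such an $f$. ∎
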